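# ADAPTIVE RATE OF CONVERGENCE OF THE POSTERIOR EXPECTED DENSITY FOR MIXTURES OF GAUSSIAN PRIORS WITH BOUNDED VARIANCE

Claude

*Autonomous unpublished manuscript*

A density on an arbitrary sample space is estimated by its posterior expectation. The prior for the log-density is a mixture of Gaussian processes with uniformly bounded pointwise variance. The squared Hellinger risk is shown to be at most a constant times $(D_n+H_n+1)/n$, where $D_n$ is the Kullback–Leibler divergence between the true and the marginal law of the sample. The term $H_n$ is bounded for countable mixtures whose weights have a summable power smaller than one. It is $O(\log n)$ for a finite-dimensional hyperparameter that enters Hölder continuously and has a finite moment. No entropy or sieve condition is imposed on the Gaussian components, the likelihood is not tempered, and the estimator is not averaged over sample sizes. For a trigonometric series prior with random smoothness, the estimator attains the minimax rate over Sobolev balls of uniformly bounded log-densities of every positive order, with or without truncation at frequency $n$. Without truncation, the posterior distribution under this same prior is inconsistent at the uniform density.

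*Key words and phrases.* Adaptation, Bayes factor, Gaussian process prior, infinite-dimensional exponential family, oracle inequality, posterior expected density.

## 1. Introduction

Let $X^n=(X_1,\dots,X_n)$ be independent observations from a law $P_0$ with density $f_0$ on a $\sigma$-finite measure space $(\mathcal X,\mu)$. A common Bayesian approach models the log-density as a Gaussian process, puts a hyperprior on its smoothness or length scale, and reports the posterior expected density. We ask whether this estimator automatically adapts to the Gaussian component best suited to $f_0$.

A Gaussian component is specified by a probability density $p$ and a measurable map $\Phi:\mathcal X\to\ell^2$. It is the law of

$$
f_z(x)=p(x)\exp\{\langle z,\Phi(x)\rangle-\psi(z)\},\qquad \psi(z)=\log\int e^{\langle z,\Phi\rangle}p\,d\mu, \tag{1}
$$

where $z=(z_1,z_2,\dots)$ has the standard Gaussian product law $\gamma$ and $\langle z,\Phi(x)\rangle=\sum_jz_j\Phi_j(x)$. The process has variance $|\Phi(x)|^2$ at $x$, and its mean function is absorbed in $p$.

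Given a jointly measurable family $(p_\omega,\Phi_\omega)_{\omega\in\Omega}$ and a hyperprior $\lambda$, the prior is $\Pi=\int\Pi_\omega\,\lambda(d\omega)$. We denote by $M^n$ the marginal law of $X^n$ under $\Pi$, and by $Z_n$ its density. The posterior expected density and the Bayes factor against the truth are

$$
\hat f_n(x)=\frac{Z_{n+1}(X^n,x)}{Z_n(X^n)},\qquad B=\frac{Z_n(X^n)}{\prod_{i\le n}f_0(X_i)}.
$$

Where $Z_n=0$, the estimator may be any density. A subscript $\omega$ indicates the same objects for $\Pi_\omega$. We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$ and use $\mathrm{KL}$ for Kullback–Leibler divergence, so that $h^2\le\mathrm{KL}$. For a density $q$ and a function $g$, $q(g)$ means $\int gq\,d\mu$.

The natural benchmark is $D_n=\mathrm{KL}(P_0^n\|M^n)$. Barron (1987) observed that, for every prior and every $\epsilon>0$,

$$
\sum_{k<n}E_0\,\mathrm{KL}(f_0\|\hat f_k)=D_n\le n\epsilon^2-\log\Pi\{f:\mathrm{KL}(f_0\|f)\le\epsilon^2\}. \tag{2}
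$$

Thus prior mass near $f_0$ controls the average of $\hat f_0,\dots,\hat f_{n-1}$; see also Yang and Barron (1999). It controls tempered posteriors as well (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya, Pati and Yang, 2019). But (2) gives no bound for $\hat f_n$ itself.

Rates for $\hat f_n$ are ordinarily deduced from posterior contraction, which requires tests and sieves (Ghosal, Ghosh and van der Vaart, 2000; van der Vaart and van Zanten, 2008). For mixtures one must also dispose of the components that are too rough. This has been done through the tails of the hyperprior (van der Vaart and van Zanten, 2009) or through ratios of prior probabilities (Ghosal, Lember and van der Vaart, 2008; Rousseau and Szabó, 2017).

Our starting point is the draft of Scricciolo (2003). Following Belitser and Ghosal (2003), it proposes $\hat f_n$ as an adaptive estimator for a mixture of trigonometric Gaussian priors, and asks whether the series can be truncated without loss of rate. None of its statements is used here. Later results for series priors on log-densities include Scricciolo (2006), Rivoirard and Rousseau (2012) and Dolera, Favaro and Giordano (2026). Norets and Stenborg Petterson (2026) obtain exact adaptive rates for conditional densities by restricting Gaussian coefficients to ellipsoids.

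We show that, for Gaussian mixtures of bounded variance, $D_n/n$ bounds the Hellinger risk of $\hat f_n$ itself, up to a constant factor and a term for the hyperparameter. Nothing is assumed about $\mathcal X$, about $f_0$, or about the regularity of the sample paths. The result cannot be obtained through posterior contraction, because under its hypotheses the posterior need not be consistent.

## 2. Main results

Throughout we assume that

$$
\sup_{\omega,x}|\Phi_\omega(x)|\le\sigma<\infty. \tag{3}
$$

Fix $\rho\in(0,1)$. With the convention $\log(0/0)=0$, put

$$
d(\omega,\omega')=\sup_x\Big\{|\Phi_\omega(x)-\Phi_{\omega'}(x)|+\Big|\log\frac{p_\omega(x)}{p_{\omega'}(x)}\Big|\Big\},\qquad H_n=\inf\log\sum_j\lambda(\Omega_j)^\rho .
$$

The infimum is over countable measurable partitions of $\Omega$ into sets of $d$-diameter at most $n^{-3}$. Only the hyperparameter is partitioned, not the set of densities. Two cases are of main interest.

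(a) For a countable mixture, $H_n\le\log\sum_j\lambda_j^\rho$, however the components are chosen. Finiteness of this sum is the condition familiar for discrete priors (Barron and Cover, 1991; Walker, 2004).

(b) Suppose that $\Omega\subset\mathbb R^k$, that $d(\omega,\omega')\le L|\omega-\omega'|^a$, and that $\int|\omega|^rd\lambda<\infty$, for some $a,r>0$. Then $H_n=O(\log n)$ whenever $k(1-\rho)<r\rho$. Indeed, the $l$th dyadic shell of $\mathbb R^k$ splits into $N_l\lesssim(2^ln^{3/a})^k$ admissible cells. By Hölder's inequality, $\sum_j\lambda(\Omega_j)^\rho\lesssim\sum_{l\ge0}N_l^{1-\rho}2^{-lr\rho}$, which is polynomial in $n$.

Case (b) includes the processes $x\mapsto W(Ax)$ on a bounded Euclidean set, where $W$ is stationary with Hölder continuous covariance and $A$ is any random matrix with a finite moment.

For a positive semidefinite trace class operator $S$ with eigenvalues $c_i(S)$, define

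$$
V_n(S)=\sum_i\min\{nc_i(S),1\}^2 .
$$

Let $\Sigma_\omega$ be the covariance of $\Phi_\omega(X_1)$ under $P_0$. Then $V_n(\Sigma_\omega)$ is an effective dimension of the component $\omega$. Its posterior mean is $\bar V_n=\int V_n(\Sigma_\omega)\,\lambda(d\omega\,|\,X^n)$.

**Theorem 1.** *Under (3), there are constants $c,C>0$, depending only on $\sigma$ and $\rho$, such that for every density $f_0$ and every $n\ge1$,*

$$
E_0\Big[B^\rho\exp\big\{c\big(nh^2(\hat f_n,f_0)+\bar V_n\big)\big\}\Big]\le Ce^{H_n} \tag{4}
$$

*and*

$$
E_0\big[nh^2(\hat f_n,f_0)+\bar V_n\big]\le C(D_n+H_n+1). \tag{5}
$$

The bound on $\bar V_n$ says that the Bayes factors discard components of excessive effective dimension, even if the hyperprior does not penalize them.

PROOF. Put $Y_\omega=nh^2(\hat f_{n,\omega},f_0)+V_n(\Sigma_\omega)$. Lemma 3 in the Appendix gives $c_0=c_0(\sigma,\rho)>0$ such that

$$
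E_0\big[B_\omega^\rho e^{c_0Y_\omega}\big]\le e\qquad\text{for every }\omega .
$$

Take an admissible partition and choose $\omega_j\in\Omega_j$. On $\{B>0\}$, let $\pi_j=\lambda(\Omega_j\,|\,X^n)$. By convexity of $h^2$, Lemma 4 and Fubini's theorem, almost surely on this event,

$$
nh^2(\hat f_n,f_0)+\bar V_n\le C'\Big(1+\sum_j\pi_jY_{\omega_j}\Big),\qquad \pi_j\le C'\lambda(\Omega_j)\frac{B_{\omega_j}}{B},
$$

where $C'=C'(\sigma)$. Jensen's inequality and $\pi_j\le\pi_j^\rho$ give

$$
B^\rho\exp\Big\{c_0\sum_j\pi_jY_{\omega_j}\Big\}\le\sum_j(B\pi_j)^\rho e^{c_0Y_{\omega_j}}\le (C')^\rho\sum_j\lambda(\Omega_j)^\rho B_{\omega_j}^\rho e^{c_0Y_{\omega_j}} .
$$

Taking expectations proves (4) with $c=c_0/C'$. Since $E_0\log B=-D_n$, another application of Jensen's inequality gives (5). □

The term $H_n$ cannot be dropped, as the standard polynomial construction of $n$-wise independent variables shows. Let $f_0$ be uniform on $\mathbb F_q^2$, where $\mathbb F_q$ is a finite field with $q\gg n^2$, and take all $\Phi_\omega=0$. Give mass $1/2$ to $f_0$. Spread the rest evenly over the uniform laws on the graphs of the $q^n$ polynomials of degree less than $n$. Then $D_n\le\log2$. With probability close to one, exactly one graph contains the sample, and it receives posterior mass $1/2$. Hence the risk stays bounded away from zero. The proof of Lemma 3 shows that this abrupt failure cannot occur inside a Gaussian component satisfying (3).

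For an explicit oracle inequality, write $f_{\omega,u}$ for the density (1) of the component $\omega$ at $z=u$, and set

$$
R_n(\omega)=\inf_{u\in\ell^2}\big\{n\,\mathrm{KL}(f_0\|f_{\omega,u})+|u|^2\big\}+\log\det(I+n\Sigma_\omega).
$$

**Corollary 1.** *Under (3), the following hold with $C=C(\sigma,\rho)$.*

*(i) If $\Pi\{f:\mathrm{KL}(f_0\|f)\le\epsilon^2\}\ge e^{-n\epsilon^2}$, then $E_0h^2(\hat f_n,f_0)\le C\{\epsilon^2+(H_n+1)/n\}$.*

*(ii) For every measurable $\Omega'\subset\Omega$ with $\lambda(\Omega')>0$,*

$$
E_0h^2(\hat f_n,f_0)\le\frac Cn\Big\{\sup_{\omega\in\Omega'}R_n(\omega)+\log\frac1{\lambda(\Omega')}+H_n+1\Big\}.
$$

PROOF. Part (i) follows from (2) and (5). For (ii), Jensen's inequality gives

$$
D_n\le\sup_{\omega\in\Omega'}\mathrm{KL}(P_0^n\|M_\omega^n)-\log\lambda(\Omega'). \tag{6}
$$

We bound the divergence on the right by the Gaussian variational argument of Seeger, Kakade and Foster (2008). Drop the subscript $\omega$ and centre $\Phi$ under $P_0$. This leaves $f_z$ unchanged and gives $|\Phi|\le2\sigma$. For any law $\nu$,

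$$
\mathrm{KL}(P_0^n\|M^n)\le n\int\mathrm{KL}(f_0\|f_z)\,\nu(dz)+\mathrm{KL}(\nu\|\gamma).
$$

Take $\nu=N(u,G)$ with $G=(I+n\Sigma)^{-1}$. Then $2\,\mathrm{KL}(\nu\|\gamma)\le|u|^2+\log\det(I+n\Sigma)$. The function $\chi=\langle\Phi,G\Phi\rangle$ is bounded by $4\sigma^2$, so

$$
\begin{aligned}
\int\mathrm{KL}(f_0\|f_z)\,\nu(dz)-\mathrm{KL}(f_0\|f_u)&\le\log f_u(e^{\chi/2})\le Cf_u(\chi)\\
&\le C\{2f_0(\chi)+8\sigma^2h^2(f_0,f_u)\}.
\end{aligned}
$$

Finally, $nf_0(\chi)=\operatorname{tr}(n\Sigma G)\le\log\det(I+n\Sigma)$. Hence $\mathrm{KL}(P_0^n\|M_\omega^n)\le CR_n(\omega)$. □

We now turn to the trigonometric family on $[0,1]$, with $\mu$ Lebesgue measure and $p\equiv1$. For $\alpha>0$ and $J\in\mathbb N\cup\{\infty\}$, let

$$
\langle z,\Phi_\alpha(x)\rangle=\sqrt{2(\alpha\wedge1)}\sum_{j=1}^Jj^{-\alpha-1/2}\{z_{2j-1}\cos(2\pi jx)+z_{2j}\sin(2\pi jx)\}, \tag{7}
$$

and let $\alpha$ have the half-normal density $2\pi^{-1/2}e^{-\alpha^2}$. The factor $\alpha\wedge1$ keeps the variance bounded as $\alpha\downarrow0$:

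$$
|\Phi_\alpha(x)|^2\le2(\alpha\wedge1)\Big(1+\frac1{2\alpha}\Big)\le3 .
$$

Moreover $|\partial_\alpha\Phi_\alpha(x)|\le C/\alpha$ for $\alpha\ne1$. This follows because $\sum_jj^{-1-2\alpha}\log^2j$ is $O(\alpha^{-3})$ for $\alpha\le1$ and decays exponentially for $\alpha\ge1$. Case (b) therefore applies to $\omega=\log\alpha$, and $H_n=O(\log n)$ uniformly in $J$.

Let $\mathcal F_\beta(R)$ be the set of densities $f$ with $\|\log f\|_\infty\le R$ for which the cosine and sine coefficients of $\log f$ satisfy $\sum_{j\ge1}j^{2\beta}(\theta_{2j-1}^2+\theta_{2j}^2)\le R^2$.

**Theorem 2.** *Let $\beta,R>0$ and use the prior (7) with any $J\ge n^{1/(2\beta+1)}$. There is $C=C(\beta,R)$ such that, for $n\ge3$,*

$$
\sup_{f_0\in\mathcal F_\beta(R)}E_0h^2(\hat f_n,f_0)\le Cn^{-2\beta/(2\beta+1)} .
$$

*In particular, each of the choices $J=n$ and $J=\infty$ gives the minimax rate for all $\beta>0$.*

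PROOF. Let $N=\lceil n^{1/(2\beta+1)}/2\rceil$ and let $\theta^*$ be the $N$th de la Vallée Poussin mean of $\log f_0$. It has degree at most $2N-1\le J$, and

$$
\|\theta^*\|_\infty\le3R,\qquad\|\theta^*-\log f_0\|_2^2\le R^2N^{-2\beta}.
$$

So the density proportional to $e^{\theta^*}$ is within divergence $CN^{-2\beta}$ of $f_0$. For $\alpha\in\Omega'=[\beta,\beta+1/\log n]$, this density equals $f_{\alpha,u}$ with $|u|^2\le CN^{1+2(\alpha-\beta)}\le C'N$. Since $f_0\le e^R$,

$$
\log\det(I+n\Sigma_\alpha)\le2\sum_j\log(1+e^Rnj^{-2\beta-1})\le CN .
$$

Also $\lambda(\Omega')\ge c/\log n$. Corollary 1(ii) completes the proof. □

If $\lambda$ is instead discrete, with $\sum_j\lambda_j^\rho<\infty$, the same proof with $\Omega'=\{\beta\}$ gives the rate at each atom $\beta$. For these priors the truncation question thus has an affirmative answer.

The next result separates the estimator from the posterior. As in the counterexample of Barron, Schervish and Wasserman (1999), very rough random densities imitate the uniform law. Here they arise from an ordinary hyperprior on smoothness.

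**Theorem 3.** *Use the prior (7) with $J=\infty$, and let $f_0\equiv1$. Then $E_0h^2(\hat f_n,f_0)=O(n^{-1}\log n)$, whereas*

$$
\Pi\{f:h(f,f_0)\le1/20\mid X^n\}\to0\qquad\text{in }P_0\text{-probability}.
$$

PROOF. Write $\langle\Phi_\alpha(x),\Phi_\alpha(y)\rangle=r_\alpha(x-y)$. For $\alpha\le1$,

$$
|r_\alpha|\le3,\qquad r_\alpha(0)\ge1,\qquad\int_0^1r_\alpha=0,\qquad\int_0^1r_\alpha^2\le4\alpha^2 .
$$

Let $S=\sum_i\Phi_\alpha(X_i)$. The Cameron–Martin formula and Jensen's inequality for $y\mapsto y^{-n}$ give

$$
\log Z_{n,\alpha}(X^n)\ge\tfrac12\{|S|^2-nr_\alpha(0)\}-n\log\int_0^1e^{\langle S,\Phi_\alpha(x)\rangle}dx .
$$

The first term has $P_0$-mean zero. Hence $\mathrm{KL}(P_0^n\|M_\alpha^n)\le n^2\log\int_0^1e^{r_\alpha}\le Cn^2\alpha^2$. Taking $\Omega'=(0,1/n]$ in (6) gives $D_n=O(\log n)$. Theorem 1 now yields the first assertion, and also $E_0\bar V_n=O(\log n)$.

Put $a_n=(\log n)^{3/4}$. For $n^{-1/2}\le\alpha\le a_n$, we have $V_n(\Sigma_\alpha)\ge\lfloor n^{1/(4a_n+2)}\rfloor$, which grows faster than $\log n$. By Markov's inequality, the posterior probability of this range of $\alpha$ tends to zero.

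For $\alpha<n^{-1/2}$, consider $F(z)=\int_0^1e^{\mathrm i\langle z,\Phi_\alpha(x)\rangle}dx$. It is $\sqrt\alpha$-Lipschitz, and its prior mean is $e^{-r_\alpha(0)/2}\le e^{-1/2}<0.61$. Since $|e^{\mathrm iy}-1|\le4|e^{y/2}-1|$ for real $y$, the inequality $h(f_z,f_0)\le1/20$ implies $|F(z)|\ge0.8$. By Gaussian concentration, this event has probability at most $4e^{-c\sqrt n}$. Consequently the set

$$
\mathcal N_n=\{\alpha>a_n\}\cup\{\alpha<n^{-1/2},\ h(f,f_0)\le1/20\}
$$

has prior probability $O(\exp\{-(\log n)^{3/2}\})$. This prior probability equals $E_0[B\,\Pi(\mathcal N_n\,|\,X^n)]$.

Since $E_0(\log B)_-\le D_n+1$, we have $B\ge\exp\{-(\log n)^{5/4}\}$ with probability tending to one. Thus $\Pi(\mathcal N_n\,|\,X^n)\to0$ in probability, which completes the proof. □

The constants in Theorem 1 grow rapidly with $\sigma$, and we do not know whether (3) can be removed. In particular, an unbounded random amplitude for the whole process is not covered. A finite-dimensional trend with bounded regressors and any prior with a finite moment is covered, since it can be placed in $p_\omega$ and treated by (b). Also, (5) concerns Hellinger loss, whereas (2) concerns Kullback–Leibler loss.

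## APPENDIX

We consider a single component $(p,\Phi)$ with $|\Phi|\le\sigma$. Constants $C,C_0,C_1$ depend only on $\sigma$, and $A=e^{4\sigma^2}$. Until the last paragraph of the proof of Lemma 3, $\Phi$ takes values in a finite-dimensional space. No constant depends on its dimension.

Let $\Pi_k$ be the posterior of $z$ after $k$ observations in $\{p>0\}$. Let $\bar z_k$ be its mean, and let $m_k=\int f_z\,d\Pi_k$, so that $m_n=\hat f_n$. The density of $\Pi_k$ is proportional to $e^{-U_k}$, where

$$
U_k(z)=\tfrac12|z|^2+k\psi(z)-\Big\langle z,\sum_{i\le k}\Phi(X_i)\Big\rangle,\qquad\nabla\psi(z)=f_z(\Phi).
$$

The identity $\int\nabla U_k\,d\Pi_k=0$ reads

$$
\bar z_k+k\,m_k(\Phi)=\sum_{i\le k}\Phi(X_i). \tag{8}
$$

We use the following transport inequality (Cordero-Erausquin, 2017, Proposition 1.1; see also Bobkov and Ledoux, 2000). *Let $P$ be a probability measure on a Euclidean space with density proportional to $e^{-U}$, where $U$ is smooth and convex. For every probability measure $\nu$ there is a coupling of $z\sim P$ and $z'\sim\nu$ such that*

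$$
E[U(z')-U(z)-\langle\nabla U(z),z'-z\rangle]\le\mathrm{KL}(\nu\|P).
$$

For $P=\Pi_k$, this becomes

$$
E\big[\tfrac12|z'-z|^2+k\,\mathrm{KL}(f_z\|f_{z'})\big]\le\mathrm{KL}(\nu\|\Pi_k). \tag{9}
$$

For fixed $y$, the function $\ell(z)=\log f_z(y)$ is $2\sigma$-Lipschitz. By (9), $|E_\nu\ell-E_{\Pi_k}\ell|\le\mathrm{KL}(\nu\|\Pi_k)+2\sigma^2$. The variational formula for relative entropy then gives $E_{\Pi_k}e^{\pm(\ell-E_{\Pi_k}\ell)}\le e^{2\sigma^2}$. Multiplying these two bounds,

$$
\int\frac{m_k(y)}{f_z(y)}\,\Pi_k(dz)\le A. \tag{10}
$$

For positive semidefinite trace class operators we shall also use

$$
S\le2S_1+2S_2\quad\Longrightarrow\quad V_n(S)\le16V_n(S_1)+16n\operatorname{tr}S_2. \tag{11}
$$

This follows from Weyl's inequality $c_{2i}(S)\le c_{2i-1}(S)\le2c_i(S_1)+2c_i(S_2)$, with eigenvalues in decreasing order.

For a time $t\in[n/4,n]$, define the following functions of $X^t$:

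$$
m=m_t,\qquad\varphi=\Phi-m(\Phi),\qquad\Sigma=m(\varphi\varphi^{\mathsf T}),\qquad K=(I+\kappa\Sigma)^{-1},\qquad\kappa=\frac n{8A^2},
$$

$$
v(x)=\langle\varphi(x),K\Sigma K\varphi(x)\rangle,\qquad T=m(v)=\operatorname{tr}\{(K\Sigma)^2\}.
$$

Since $|\varphi|\le2\sigma$, $K-K^2=\kappa K\Sigma K$ and $\kappa\le n$,

$$
\kappa v=\langle\varphi,K\varphi\rangle-|K\varphi|^2\le\sigma^2,\qquad V_n(\Sigma)\le4n^2T. \tag{12}
$$

The argument compares an upper and a lower bound for $\mathrm{KL}(\Pi_t\|\Pi_s)$, $s>t$. For a rough prior this divergence can be of order $n$ even when $m_s$ is close to $m_t$. The leading terms of the two bounds must therefore cancel exactly, and the factor $1/2$ in the first lemma is essential.

**Lemma 1.** *For all data and all $x$ with $p(x)>0$,*

$$
g(x):=\log m(x)-\int\log f_z(x)\,\Pi_t(dz)\le\tfrac12\langle\varphi(x),K\varphi(x)\rangle+\frac{4A^2}n .
$$

PROOF. Let $\ell(z)=\log f_z(x)$ and $d\nu=\{f_z(x)/m(x)\}\,d\Pi_t$. Then

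$$
g(x)=E_\nu\ell-E_{\Pi_t}\ell-\mathrm{KL}(\nu\|\Pi_t).
$$

The function $\ell$ is concave, with gradient $a_z=\varphi(x)-f_z(\varphi)$ of norm at most $2\sigma$. By (9),

$$
g(x)\le\int\sup_\delta\big\{\langle\delta,a_z\rangle-\tfrac12|\delta|^2-t\,\mathrm{KL}(f_z\|f_{z+\delta})\big\}\,\Pi_t(dz). \tag{13}
$$

The maximizer satisfies $a_z=\delta+t\{\nabla\psi(z+\delta)-\nabla\psi(z)\}$. Since $\nabla\psi$ is monotone, $|\delta|\le2\sigma$. For such $\delta$ we have $f_{z+\tau\delta}\ge f_z/A$ for $0\le\tau\le1$, and so

$$
\mathrm{KL}(f_z\|f_{z+\delta})=\int_0^1(1-\tau)\operatorname{Var}_{f_{z+\tau\delta}}\langle\delta,\varphi\rangle\,d\tau\ge\frac1{2A}\operatorname{Var}_{f_z}\langle\delta,\varphi\rangle .
$$

Define

$$
u_z(y)=\kappa\,m(y)\langle K\varphi(x),\varphi(y)\rangle+m(y)-f_z(y).
$$

Then $\int u_z\,d\mu=0$ and $\int u_z\varphi\,d\mu=a_z-K\varphi(x)$. The Cauchy–Schwarz inequality gives

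$$
\langle\delta,a_z-K\varphi(x)\rangle\le\frac t{2A}\operatorname{Var}_{f_z}\langle\delta,\varphi\rangle+\frac A{2t}\int\frac{u_z^2}{f_z}\,d\mu .
$$

The supremum in (13) is therefore at most $\frac12|K\varphi(x)|^2+\frac A{2t}\int u_z^2/f_z\,d\mu$. By (10), the $\Pi_t$-mean of the last integral is at most $2A\kappa^2v(x)+2A$. Hence

$$
g(x)\le\tfrac12|K\varphi(x)|^2+\frac{A^2\kappa^2}t\,v(x)+\frac{A^2}t .
$$

Since $A^2\kappa/t\le1/2$, the claim follows from (12). □

**Lemma 2.** *Let $\Sigma_0=\operatorname{Cov}_{P_0}\Phi$. For every exchangeable law $Q$ on $\mathcal X^n$,*

$$
nE_Qh^2(m_n,f_0)+V_n(\Sigma_0)\le C_0(1+D),\qquad D=\mathrm{KL}(Q\|P_0^n)+\mathrm{KL}(Q\|M^n).
$$

PROOF. We may assume $D<\infty$. We may also assume $n\ge8$, since the left side is at most $n(2+\sigma^2)$. Expectations in this proof are under $Q$.

*Step 1: two good times.* Let $q_k$ be the conditional density of $X_{k+1}$ given $X^k$, and put

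$$
d_k=E\{\mathrm{KL}(q_k\|f_0)+\mathrm{KL}(q_k\|m_k)\}.
$$

The chain rule gives $\sum_{k<n}d_k=D$. Choose integers $t\in[n/4,n/2]$ and $t'\in[3n/4,n-1]$ with $d_t,d_{t'}\le8D/n$. The triangle inequality for $h$ yields

$$
Eh^2(m_t,f_0)\le\frac{16D}n,\qquad Eh^2(m_{t'},m_t)\le\frac{64D}n. \tag{14}
$$

Use this $t$ in the definitions preceding Lemma 1. For $t\le i<n$, put $\varepsilon_i=\mathrm{KL}(q_i\|m)$. By exchangeability,

$$
E\log\frac{f_0}m(X_{i+1})=E\log\frac{f_0}m(X_{t+1})=E\{\mathrm{KL}(q_t\|m)-\mathrm{KL}(q_t\|f_0)\}\le d_t .
$$

Hence $E\varepsilon_i\le d_i+d_t$, and

$$
\sum_{i=t}^{n-1}E\varepsilon_i\le9D. \tag{15}
$$

*Step 2: an inequality valid for all data.* For $t\le s\le n$, put

$$
S_s=\sum_{i=t+1}^s\varphi(X_i),\qquad\Lambda_s=\sum_{i=t}^{s-1}\log\frac{m_i}m(X_{i+1}).
$$

Bayes' formula gives $\mathrm{KL}(\Pi_t\|\Pi_s)=\Lambda_s+\sum_{i=t+1}^sg(X_i)$, and (8) gives $\bar z_s-\bar z_t=S_s-s\,m_s(\varphi)$. Apply (9) with $k=s$ and $\nu=\Pi_t$. Convexity of the squared norm, joint convexity of $\mathrm{KL}$ and Lemma 1 then give

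$$
s\,\mathrm{KL}(m_s\|m)+\tfrac12|S_s-s\,m_s(\varphi)|^2\le\Lambda_s+\tfrac12\sum_{i=t+1}^s\langle\varphi,K\varphi\rangle(X_i)+4A^2. \tag{16}
$$

Moreover, by (15),

$$
E\Lambda_s=\sum_{i=t}^{s-1}E\{\varepsilon_i-\mathrm{KL}(q_i\|m_i)\}\le9D .
$$

*Step 3: a martingale.* We shall bound the square in (16) from below by testing it against a martingale version of $KS_s$. Let

$$
G_i=\{y:q_i(y)\le2m(y)\},\qquad e_i=q_i(\varphi1_{G_i}),\qquad\xi_{i+1}=(\varphi1_{G_i})(X_{i+1})-e_i,
$$

$$
w_s=K\sum_{i=t+1}^s\xi_i,\qquad b_s(y)=\langle w_s,\varphi(y)\rangle .
$$

Note that $m(b_s)=0$. Given $X^t$, and for fixed $y$, $b_s(y)$ is a martingale starting at zero. Its increments are bounded by $8\sigma^2$. Their conditional variances are at most $2v(y)$, because $q_i\le2m$ on $G_i$. Thus

$$
E[e^{\pm3b_s(y)}\mid X^t]\le e^{Cnv(y)} .
$$

By (12), $nv(y)\le8A^2\sigma^2$. Also $b^2e^{2|b|}\le C(\cosh3b-1)$ for real $b$. Integrating in $y$, we obtain

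$$
E\,m\big(b_s^2e^{2|b_s|}\big)\le C_1n\,ET,\qquad t\le s\le n. \tag{17}
$$

Insert the inequality $\frac12|y|^2\ge\langle w_s,y\rangle-\frac12|w_s|^2$ into (16). The result is

$$
s\{\mathrm{KL}(m_s\|m)-m_s(b_s)\}+N_s\le\Lambda_s+4A^2, \tag{18}
$$

where

$$
N_s=\langle w_s,S_s\rangle-\tfrac12|w_s|^2-\tfrac12\sum_{i=t+1}^s\langle\varphi,K\varphi\rangle(X_i).
$$

*Step 4: the cancellation.* Expand $N_{i+1}-N_i$. Using $E[\xi_{i+1}|X^i]=0$, $E[|K\xi_{i+1}|^2|X^i]\le q_i(|K\varphi|^21_{G_i})$ and (12), we find

$$
E[N_{i+1}-N_i\mid X^i]\ge q_i(b_i)+\frac\kappa2q_i(v1_{G_i})-\tfrac12q_i\big(\langle\varphi,K\varphi\rangle1_{G_i^c}\big)-\langle Ke_i,q_i(\varphi)\rangle. \tag{19}
$$

On $G_i^c$ we have $q_i\le12(\sqrt{q_i}-\sqrt m)^2$, so $q_i(G_i^c)\le\min(1,12\varepsilon_i)$. Since $m(\varphi)=0$, both $|q_i(\varphi)|$ and $|e_i|$ are at most $C\sqrt{\varepsilon_i}$. The last two terms of (19) therefore contribute at least $-C\varepsilon_i$.

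Next, the inequalities $m\le2q_i+2(\sqrt{q_i}-\sqrt m)^2$ and $\kappa v\le\sigma^2$ give

$$
\frac\kappa2q_i(v1_{G_i})\ge\frac{\kappa T}4-C\varepsilon_i .
$$

Finally, for $0<\eta\le1$, the variational formula for relative entropy and $m(b_i)=0$ give

$$
q_i(b_i)\ge-\frac{\varepsilon_i+\log m(e^{-\eta b_i})}\eta\ge-\frac{\varepsilon_i}\eta-\eta\,m\big(b_i^2e^{2|b_i|}\big).
$$

Choose $\eta=\eta(\sigma)$ with $\eta C_1n\le\kappa/8$. By (17), $E(N_{i+1}-N_i)\ge\kappa ET/8-CE\varepsilon_i$. Summing, and using (15) and (18), we get

$$
s\,E\{\mathrm{KL}(m_s\|m)-m_s(b_s)\}+\frac{(s-t)\kappa}8ET\le C(1+D),\qquad t\le s\le n. \tag{20}
$$

*Step 5: the choice $s=t'$.* Write $\Psi(r)=r\log r-r+1$. For $r\ge0$, $b\in\mathbb R$ and $0<\eta<1$,

$$
(r-1)b\le\Psi(r)+\frac2\eta(\sqrt r-1)^2+\eta b^2e^{2|b|}. \tag{21}
$$

If $|b|>\log(1/\eta)$, this follows from Young's inequality $(r-1)b\le\Psi(r)+e^b-1-b$. Otherwise, write $r-1=2(\sqrt r-1)+(\sqrt r-1)^2$ to get $(r-1)b\le\eta b^2+\{1/\eta+\log(1/\eta)\}(\sqrt r-1)^2$.

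Take $r=m_{t'}/m$ and $b=b_{t'}$ in (21), and integrate against $m$. By (14) and (17),

$$
E\{\mathrm{KL}(m_{t'}\|m)-m_{t'}(b_{t'})\}\ge-\frac{128D}{\eta n}-\eta C_1n\,ET .
$$

In (20) we have $(t'-t)\kappa/8\ge n^2/(256A^2)$. A sufficiently small $\eta=\eta(\sigma)$ therefore gives

$$
n^2ET\le C(1+D). \tag{22}
$$

*Step 6: the choice $s=n$.* Young's inequality applied to $2b$ gives $(r-1)b\le\frac12\Psi(r)+b^2e^{2|b|}$. Take $r=m_n/m$ and $b=b_n$. By (20), (17) and (22),

$$
\frac n2E\,\mathrm{KL}(m_n\|m)\le C(1+D)+C_1n^2ET\le C(1+D).
$$

Together with (14), this bounds $nEh^2(m_n,f_0)$ as required.

It remains to bound $V_n(\Sigma_0)$. We have

$$
\Sigma_0\le f_0(\varphi\varphi^{\mathsf T})\le2\Sigma+2\int(\sqrt{f_0}-\sqrt m)^2\varphi\varphi^{\mathsf T}d\mu .
$$

By (11) and (12), $V_n(\Sigma_0)\le64n^2T+64\sigma^2nh^2(m,f_0)$. Take expectations and use (14) and (22). □

**Lemma 3.** *Let $c_0=\min(\rho,1-\rho)/C_0$. For every component with $|\Phi|\le\sigma$, of finite or infinite dimension,*

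$$
E_0\big[B^\rho e^{c_0Y}\big]\le e,\qquad Y=nh^2(\hat f_n,f_0)+V_n(\Sigma_0).
$$

PROOF. Suppose first that the dimension is finite. Denote the expectation by $\mathcal I$; we may assume $\mathcal I>0$. Define $dQ=\mathcal I^{-1}B^\rho e^{c_0Y}dP_0^n$. This law is exchangeable. Both divergences in Lemma 2 are finite, because $Y$ is bounded and $B^\rho|\log B|$ is at most a constant times $1+B$. Taking logarithms in the definition of $Q$ and integrating,

$$
\log\mathcal I=c_0E_QY-\rho\,\mathrm{KL}(Q\|M^n)-(1-\rho)\,\mathrm{KL}(Q\|P_0^n).
$$

By Lemma 2, this is at most $c_0C_0\le1$.

In general, keep only the first $l$ coordinates of $\Phi$ and let $l\to\infty$. The exponentials of the partial sums converge almost everywhere and are bounded in $L^2(\gamma\otimes p\,d\mu)$, so they converge in $L^1$. Hence the normalized densities converge in $L^1(\mu)$ in $\gamma$-probability, and the marginal densities $Z_k$ converge in $L^1(\mu^k)$ for each $k$. Along a subsequence, $B$ and $h^2(\hat f_n,f_0)$ therefore converge almost surely on $\{B>0\}$. The eigenvalues of the truncated covariance increase to those of $\Sigma_0$. Fatou's lemma completes the proof. □

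**Lemma 4.** *Assume (3) and $d(\omega,\omega')\le n^{-3}$. Then $P_0^n$-almost surely $B_\omega\le CB_{\omega'}$, and on $\{B_\omega>0\}$ also $Y_\omega\le C(1+Y_{\omega'})$.*

PROOF. In finite dimension, join the two components linearly in $(\log p,\Phi)$. Put

$$
\dot\theta_z(x)=\langle z,\Phi_{\omega'}(x)-\Phi_\omega(x)\rangle+\log\frac{p_{\omega'}(x)}{p_\omega(x)} .
$$

Along this path, the derivative of $\log Z_k$ is

$$
\sum_{i\le k}\int\{\dot\theta_z(X_i)-f_z(\dot\theta_z)\}\,\Pi_k(dz)=\sum_{i\le k}\dot\theta_{\bar z_k}(X_i)-k\int\dot\theta_{\bar z_k^y}(y)\,m_k(y)\,\mu(dy),
$$

where $\bar z_k^y$ is the posterior mean after one more observation at $y$. By (8), both posterior means have norm at most $2\sigma(k+1)$. Hence

$$
|\log Z_{k,\omega}-\log Z_{k,\omega'}|\le Ck^2d(\omega,\omega')
$$

on the common support of the two marginal densities. By the approximation in Lemma 3, this also holds almost everywhere in infinite dimension.

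Taking $k=n$ and $k=n+1$ gives $B_\omega\le CB_{\omega'}$ and $nh^2(\hat f_{n,\omega},\hat f_{n,\omega'})\le C$. Finally,

$$
\Sigma_\omega\le2\Sigma_{\omega'}+2\operatorname{Cov}_{P_0}(\Phi_\omega-\Phi_{\omega'}),
$$

so (11) gives $V_n(\Sigma_\omega)\le16V_n(\Sigma_{\omega'})+16$. The triangle inequality for $h$ completes the proof. □
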